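# Barycentric Innovations without Regularity: Sharp Stability, Continuous Encoders and Duality

Claude

*Autonomous unpublished manuscript*

## Abstract

Almarza's recurrent barycenter theorem extracts iid innovations from a stationary process in $\mathbb R^d$ whose conditional laws are atomless ($d=1$) or absolutely continuous ($d\ge2$). It stores the past by means of a Borel recurrence.

In the first part of this paper we show that every stationary, square-integrable process in a separable Hilbert space has iid barycentric innovations, and that each observation is a function of its innovation and of the recurrent state. We obtain invertibility under a sharp condition on the conditional laws. These results follow from an inequality that bounds the predictive error of any encoder by the square root of its loss in the barycentric game. Its constant is optimal for $d=1$ and has the optimal order in $d$. We also show that a scalar encoder with any modulus of continuity weaker than Lipschitz can store the whole past. On the other hand, there is a Gaussian process with no optimal locally Lipschitz encoder of any finite dimension.

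In the second part we bound the duality gap of the $k$-channel supinf problem from below. For scalar processes, the gap vanishes if and only if the barycentric displacement has rank at most $k$.

## 1 Introduction

### 1.1 Background

To forecast or simulate a time series, it is useful to write each observation as a function of its history and of a noise independent of that history. The Rosenblatt transform [15] does this with a noise whose law is fixed beforehand. The barycentric method [12, 19] selects instead the variable closest to the observation among all those independent of the covariate. The law of this variable is a Wasserstein barycenter [1] of the conditional laws.

Almarza [2] carried the method over to stationary processes through a game. One player compresses the history with a recurrence, and the other extracts a noise independent of the resulting state. His theory requires diffuse conditional laws in finite dimension. This excludes counts, prices quoted in ticks, vectors driven by singular noise, and time series of curves. The theory also concerns exact equilibria only, and these are reached with a discontinuous recurrence. Our purpose is to determine how far these restrictions can be lifted.

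### 1.2 The barycentric formulation

Throughout, $\mathcal X$ is a separable real Hilbert space and $(x_t)_{t\in\mathbb Z}$ is a stationary process in $\mathcal X$ with $\mathbb E\|x_0\|^2<\infty$. Ergodicity is not assumed. We compare $\sigma$-algebras modulo null sets and write $x_{<t}=(x_{t-1},x_{t-2},\dots)$. Optimal plans and maps refer to the quadratic cost.

An *encoder* is a Borel map $G:\mathcal X\times\mathbb R^m\to\mathbb R^m$ together with a solution of
$$h_{t+1}=G(x_t,h_t)$$
in which $h_t$ is a fixed Borel function of $x_{<t}$. We set
$$P_t=P(x_t\in\cdot\mid x_{<t}),\qquad P_t^G=P(x_t\in\cdot\mid h_t).$$
A *barycenter* is a minimizer of $\mu\mapsto\mathbb E\,W_2^2(P_0,\mu)$. Allowing $y$ to be defined on an extension of the probability space, put
$$V(G)=\min_{y\perp\!\!\!\perp h_0}\mathbb E\|x_0-y\|^2,\qquad V=\min_{y\perp\!\!\!\perp x_{<0}}\mathbb E\|x_0-y\|^2,\qquad \Delta(G)=V-V(G)\ge0 .$$

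An encoder is *optimal* if it maximizes $V(G)$. A *solution* of the game consists of an optimal encoder and a process
$$y_t=K(x_t,h_t,u_t)\tag{1}$$
such that $y_0$ is a minimizer for $V(G)$. Here $K$ is Borel and the $u_t$ are iid uniform variables independent of the process $x$. Every minimizer can be represented in this way, and (1) is the conditionally independent extension used in [2]. The solution is *Monge* if $y_t$ is a function of $(x_t,h_t)$.

The result that we improve is the following.

**Theorem 1** (Almarza [2, Theorems 2 and 11, Lemma 13]). Let $\mathcal X=\mathbb R^d$. There is a Borel encoder with $m=1$, contractive in $h$, such that $\sigma(h_t)=\sigma(x_{<t})$. Suppose in addition that $P_t$ is a.s. atomless if $d=1$, and a.s. absolutely continuous if $d\ge2$ (*Assumption A*). Then the solution $(y_t)$ is unique, Monge and iid, and its transport map is invertible.

In [2] the outer player is restricted to a class $\mathcal G$ of encoders that contains all bounded uniform contractions in $h$. The optimal encoder we construct is of that kind, so our results hold with or without the restriction.

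For $d\ge2$, invertibility in Theorem 1 is proved by showing that the barycenter is absolutely continuous [13] and then applying Brenier's theorem in both directions. That route is closed in general. The measures for which Brenier's conclusion holds are not preserved by barycenters [10], and in infinite dimension nondegenerate Gaussians can have a degenerate barycenter [20]. Our argument uses no regularity of the barycenter.

### 1.3 Outline of the paper

Section 2 strengthens both halves of Theorem 1. Theorems 2 and 3 locate the exact threshold of continuity for an optimal encoder. Theorem 9, the main result, removes Assumption A from the innovation representation, extends it to Hilbert spaces, and gives a quantitative version for arbitrary encoders. Examples then show that it is sharp.

Section 3 turns the rank criterion for duality of [2] into an unconditional equivalence. Section 4 discusses related work. The proofs of Theorems 2 and 3 are in Appendix A.

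## 2 Barycentric innovations for arbitrary stationary processes

### 2.1 A motivating example: a two-state chain

Let $x_t\in\{0,1\}$ be the stationary Markov chain that changes state with probability $\alpha\in(0,1/2)$. Averaging the two conditional quantile functions gives a barycenter with masses $\alpha,1-2\alpha,\alpha$ at $0,\frac12,1$. The optimal coupling is
$$x_t=\begin{cases}y_t,&y_t\in\{0,1\},\\ x_{t-1},&y_t=\frac12.\end{cases}$$

When $x_t=x_{t-1}$, two values of $y_t$ are possible, so the solution is not Monge. However, the map from $y_t$ to $x_t$ exists, and this is the map needed for sampling. We will see that it always exists.

### 2.2 Encoding the past continuously

Call $\omega:[0,\infty)\to[0,\infty)$ a *non-Lipschitz modulus* if it is continuous and nondecreasing, $\omega(0)=0$, and $\omega(r)/r\to\infty$ as $r\to0$. For example, $\omega(r)$ may equal $r\log\log(1/r)$ near zero.

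**Theorem 2.** Let $\omega$ be a non-Lipschitz modulus and let $\lambda\in(0,1)$. For every stationary process in $\mathcal X$ there are bounded functions $f:\mathcal X\to\mathbb R$ and $g:\mathbb R\to\mathbb R$ with
$$|f(x)-f(x')|\le\omega(\|x-x'\|),\qquad |g(h)-g(h')|\le\lambda|h-h'|,\tag{2}$$
such that the stationary solution of $h_{t+1}=f(x_t)+g(h_t)$ satisfies $\sigma(h_t)=\sigma(x_{<t})$.

*Proof.* See Appendix A.1. ∎

In particular, an encoder is optimal exactly when $\Delta(G)=0$. Unlike the Borel encoder of Theorem 1, ours depends on the law of the process. The condition on $\omega$ cannot be dropped, even if we enlarge the state, give up contractivity and ask only for optimality.

**Theorem 3.** Let $\epsilon_t$ be iid standard Gaussian variables, and let $x_t$ be the causal stationary solution of
$$x_t=\sum_{j\ge1}\frac{2^{-j}}{j}\,x_{t-j}+\epsilon_t .$$
Then $V(G)<V$ for every $m$ and every locally Lipschitz encoder $G:\mathbb R\times\mathbb R^m\to\mathbb R^m$.

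*Proof.* See Appendix A.2. ∎

**Observation 4.** If $\mathcal X=\mathbb R^d$, the supremum of $V(G)$ over smooth contractive scalar encoders is nevertheless $V$.

*Proof.* Mollify $f$ and $g$ in Theorem 2 to obtain encoders $G_n$. By contractivity their states $h_0^{(n)}$ converge uniformly to $h_0$. The corresponding minimizers $y^{(n)}$ are bounded in $L^2$, so the triples $(x_0,h_0^{(n)},y^{(n)})$ are tight. Any limit in law has $y\perp\!\!\!\perp h_0$, and therefore has cost at least $V$. Lower semicontinuity of the cost gives $\liminf V(G_n)\ge V$. ∎

### 2.3 An inequality for near-minimizers

We first consider a single pair $(X,Z)$, with $X$ square-integrable in $\mathcal X$ and $Z$ in a standard Borel space. Write $P_Z$ for the conditional law of $X$, and let
$$v(Z)=\inf_{Y\perp\!\!\!\perp Z}\mathbb E\|X-Y\|^2 .$$
The following facts are known; see [7, 19] for $\mathbb R^d$ and [17] for existence in Hilbert space. We include the short proof.

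**Lemma 5.** The infimum $v(Z)$ is attained and equals $\min_\mu\mathbb E\,W_2^2(P_Z,\mu)$. A variable $Y\perp\!\!\!\perp Z$ is a minimizer if and only if its law $\mu$ attains this minimum and the conditional law of $(X,Y)$ given $Z$ is a.s. an optimal plan. Every minimizer satisfies $Y=\mathbb E[X\mid Y]$.

*Proof.* Conditioning on $Z$ gives $\mathbb E\|X-Y\|^2\ge\mathbb E\,W_2^2(P_Z,\mu)$, with equality exactly when the conditional plans are optimal. Optimal plans can be chosen measurably in their marginals [18, Corollary 5.22], so equality can be achieved for each $\mu$.

Replacing $Y$ by $\mathbb E[X\mid Y]$ preserves independence, and strictly lowers the cost unless the two coincide. We may therefore take a minimizing sequence $\mu_n$ of laws of conditional expectations of $X$. In infinite dimension, choose an orthonormal basis $(e_j)$ and positive $c_j\uparrow\infty$ with $\sum_jc_j\mathbb E\langle X,e_j\rangle^2<\infty$. In finite dimension take $c_j=1$. The function $\sum_jc_j\langle\cdot,e_j\rangle^2$ has compact sublevel sets, and its $\mu_n$-integrals are bounded by Jensen's inequality. Thus $(\mu_n)$ is tight. Lower semicontinuity of $W_2$ and Fatou's lemma give a minimizer. ∎

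The idea behind the next lemma is that any randomness left in $X$ after $(Y,Z)$ is known can be turned into a uniform rank. This rank is independent of $(Y,Z)$, so the inner player can use it to lower the cost.

**Lemma 6.** Suppose that $Y\perp\!\!\!\perp Z$ and $\mathbb E\|X-Y\|^2\le v(Z)+\Delta$. Let $X'$ be a conditionally independent copy of $X$ given $(Y,Z)$. Then, for every unit vector $e$,
$$\mathbb E|\langle X-X',e\rangle|\le2\sqrt{\Delta/3}.$$
If $\mathcal X=\mathbb R^d$, then $\mathbb E\|X-X'\|\le\sqrt{2\pi d\,\Delta/3}$.

*Proof.* Put $\xi=\langle X,e\rangle$, $\xi'=\langle X',e\rangle$ and $\gamma=\mathbb E|\xi-\xi'|$. Let $F$ be the conditional cdf of $\xi$ given $(Y,Z)$. With a fresh uniform variable $W$, define
$$U=F(\xi-)+W\big(F(\xi)-F(\xi-)\big).$$
This is the distributional transform, which is uniform on $(0,1)$ for every distribution $F$ [16]. Hence $U$ is uniform and independent of $(Y,Z)$. It follows that
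$$Y_s=Y+s(2U-1)e$$
is independent of $Z$ for every real $s$.

We have
$$\mathbb E[2U-1\mid X,Y,Z]=F(\xi-)+F(\xi)-1=\mathbb E[\operatorname{sgn}(\xi-\xi')\mid X,Y,Z].$$
Since $\xi$ and $\xi'$ are exchangeable,
$$\mathbb E[\xi(2U-1)]=\mathbb E[\xi\operatorname{sgn}(\xi-\xi')]=\gamma/2.$$
Also $\mathbb E[\langle Y,e\rangle(2U-1)]=0$ and $\mathbb E(2U-1)^2=1/3$. Therefore
$$v(Z)\le\mathbb E\|X-Y_s\|^2\le v(Z)+\Delta-s\gamma+\frac{s^2}{3}.$$
Taking $s=3\gamma/2$ gives $3\gamma^2/4\le\Delta$.

For the second claim, let $\zeta$ be an independent standard Gaussian vector in $\mathbb R^d$. By the first claim,
$$\mathbb E\|X-X'\|=\sqrt{\pi/2}\;\mathbb E|\langle X-X',\zeta\rangle|\le\sqrt{\pi/2}\cdot2\sqrt{\Delta/3}\cdot\mathbb E\|\zeta\|,$$
and $\mathbb E\|\zeta\|\le\sqrt d$. ∎

**Definition 7.** A measure $\nu\in\mathcal P_2(\mathcal X)$ is *regular* if every optimal plan from $\nu$ to a measure in $\mathcal P_2(\mathcal X)$ is induced by a map.

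In $\mathbb R^d$, Gigli [8] proved that $\nu$ is regular exactly when it charges no hypersurface that is the graph of a difference of convex functions. For $d=1$ this means that $\nu$ is atomless. For $d\ge2$ the class contains many singular measures, including all those that vanish on sets of Hausdorff dimension $d-1$. In a Hilbert space it contains every mixture of nondegenerate Gaussians with finite second moment [3, Theorem 6.2.10].

**Corollary 8.** Let $Y$ be a minimizer for $v(Z)$, with law $\mu$.

(a) There is a Borel map $S$ with $X=S(Z,Y)$ a.s.

(b) The law of $(X,Z,Y)$ is determined by $\mu$.

(c) If $P_Z$ is regular on an event $E\in\sigma(Z)$ of positive probability, then $\mu$ is unique and $Y=\mathbb E[Y\mid X,Z]$ a.s. on $E$.

*Proof.* (a) Apply Lemma 6 with $\Delta=0$ to each vector of an orthonormal basis. This gives $X=X'$ a.s., so the conditional law of $X$ given $(Y,Z)$ is a point mass.

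(b) Let $\pi,\pi'$ be the laws of $(X,Z,Y)$ for two minimizers. Their average again makes $Y$ independent of $Z$ and has cost $v(Z)$, so it is the law of a minimizer. If $\mu=\mu'$, the two laws have the same $(Z,Y)$-marginal. By (a) their average is concentrated on one graph over $(Z,Y)$, which forces $\pi=\pi'$.

(c) Let $\pi_z,\pi_z'$ be the conditional laws of $(X,Y)$ for any two minimizers. By Lemma 5, $(\pi_z+\pi'_z)/2$ is an optimal plan from $P_z$ for almost every $z$. When $P_z$ is regular this plan lies on a graph over $X$. Then $\pi_z=\pi'_z$ is induced by a map, and in particular $\mu=\mu'$. ∎

### 2.4 The general case

For a unit vector $e$, let $e_\#\nu$ be the image of $\nu$ under $\langle\cdot,e\rangle$. Scalar forecasts are evaluated in [2] by the score
$$\operatorname{CRPS}(\nu,x)=\int_{\mathbb R}\big(\nu(-\infty,a]-\mathbf 1_{\{x\le a\}}\big)^2\,da .$$

**Theorem 9 (Main theorem).** Let $(x_t)$ be any stationary, square-integrable process in a separable Hilbert space $\mathcal X$.

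(a) *Stability.* For every encoder $G$ and every unit vector $e$,
$$\mathbb E\,W_1(e_\#P_t,e_\#P_t^G)\le2\sqrt{\Delta(G)/3}.\tag{3}$$
If $\mathcal X=\mathbb R^d$, then
$$\mathbb E\,W_1(P_t,P_t^G)\le\sqrt{2\pi d\,\Delta(G)/3}.\tag{4}$$
If $\mathcal X=\mathbb R$, then
$$\mathbb E\operatorname{CRPS}(P_t^G,x_t)-\mathbb E\operatorname{CRPS}(P_t,x_t)\le\sqrt{\Delta(G)/3}.\tag{5}$$

(b) *Sufficiency.* An encoder is optimal if and only if $P_t^G=P_t$ a.s.

(c) *Innovations.* Solutions exist. In every solution, $y_t$ is independent of $(x_s,y_s)_{s<t}$, and the $y_t$ are iid with law a barycenter $\mu$. There is a Borel map $S$ such that
$$x_t=S(h_t,y_t)\quad\text{a.s.},$$
and $S(h_t,\cdot)$ is an optimal map from $\mu$ to $P_t$. Every barycenter arises from a solution, and it determines the law of $(x_t,y_t)_{t\in\mathbb Z}$.

(d) *Uniqueness and invertibility.* Suppose that $P_t$ is regular on an event $E\in\sigma(x_{<t})$ of positive probability. Then the barycenter is unique, and $y_t=T(h_t,x_t)$ a.s. on $E$ for a Borel map $T$. If $P(E)=1$, all solutions have the same process $(y_t)$, and $T(h_t,\cdot)$ and $S(h_t,\cdot)$ are mutually inverse up to null sets.

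*Proof.* By stationarity we may take $t=0$ wherever a single time is involved.

(a) Let $Y$, with law $\mu$, be a minimizer for the covariate $x_{<0}$. Then $Y\perp\!\!\!\perp h_0$ and its cost is $V(G)+\Delta(G)$. Let $\rho(\cdot\mid Y,h_0)$ be the conditional law of $x_0$ given $(Y,h_0)$. Draw $X'$ from this kernel using fresh randomness. Since $Y$ is independent of $x_{<0}$,
$$P(X'\in\cdot\mid x_{<0})=\int\rho(\cdot\mid y,h_0)\,\mu(dy)=P_0^G.\tag{6}$$
Thus, conditionally on $x_{<0}$, the pair $(x_0,X')$ couples $P_0$ and $P_0^G$. Lemma 6 with $Z=h_0$ gives (3) and (4).

For (5), let $F$ and $F^G$ be the cdfs of $P_0$ and $P_0^G$, and put $R(a)=\rho((-\infty,a]\mid Y,h_0)$. Expanding the squares shows that the left side of (5) is $\mathbb E\int(F-F^G)^2\,da$. By (6),
$$F(a)-F^G(a)=\mathbb E[\mathbf 1_{\{x_0\le a\}}-R(a)\mid x_{<0}].$$
Jensen's inequality gives
$$\mathbb E\big(F(a)-F^G(a)\big)^2\le\mathbb E\big(\mathbf 1_{\{x_0\le a\}}-R(a)\big)^2=\tfrac12\mathbb E\big(\mathbf 1_{\{x_0\le a\}}-\mathbf 1_{\{X'\le a\}}\big)^2.$$
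The integral of the last expression is $\frac12\mathbb E|x_0-X'|$, which is at most $\sqrt{\Delta(G)/3}$ by Lemma 6.

(b) If $G$ is optimal then $\Delta(G)=0$. Lemma 6 then gives $x_0=X'$ a.s., and (6) gives $P_0=P_0^G$. Conversely, $P_0=P_0^G$ implies $V(G)=V$ by Lemma 5.

(c) Existence follows from Theorem 2 and Lemma 5. Take any solution and condition on $(x_s,u_s)_{s<t}$. The state $h_t$ is then known, and $(x_t,u_t)$ has law $P_t\otimes\mathrm{Unif}(0,1)$. By (b) this law is a function of $h_t$. By (1), the conditional law of $y_t$ is therefore a function of $h_t$ too. It must then equal the conditional law of $y_t$ given $h_t$, which is a fixed measure $\mu$. This proves the independence and iid statements.

Consequently $y_0$ is a minimizer for both covariates $h_0$ and $x_{<0}$. Lemma 5 and Corollary 8(a), with $Z=h_0$, show that $\mu$ is a barycenter and provide the optimal map $S$. By (b) and Lemma 5, every barycenter occurs. Corollary 8(b), with $Z=x_{<0}$, shows that $\mu$ determines the conditional law of $y_0$ given $x_{\le0}$. By (1), the $y_t$ are conditionally independent given $x$, with the shifts of this kernel as their laws. Hence $\mu$ determines the joint law of the two processes.

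(d) Apply Corollary 8(c) with $Z=x_{<0}$, noting that
$$\mathbb E[y_0\mid x_{\le0}]=\int_0^1K(x_0,h_0,u)\,du=:T(h_0,x_0).$$
If $P(E)=1$, then $y_0$ is a function of $x_{\le0}$, and uniqueness of the joint law makes this function the same for all solutions. The identities $x_0=S(h_0,y_0)$ and $y_0=T(h_0,x_0)$ give the last assertion. ∎

Part (c) gives exact path simulation for every process. Draw $h_0'$ from the law of $h_0$, draw independent $y_t'\sim\mu$, and iterate
$$x_t'=S(h_t',y_t'),\qquad h_{t+1}'=G(x_t',h_t').$$
The result has the law of $(x_t)_{t\ge0}$, because the original process obeys the same recursion with inputs of the same joint law.

### 2.5 Sharpness

**Observation 10.** The constants in (3) and (5) are optimal. The constant in (4) is optimal up to the factor $\sqrt{2\pi/3}<1.45$ in every dimension. For $q>1$, no bound of the form $(\mathbb E\,W_1(P_t,P_t^G)^q)^{1/q}\le C\sqrt{\Delta(G)}$ holds, even for $d=1$.

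*Proof.* Let $x_0$ be uniform on $[0,1)$, let $x_{t+1}=x_t+\sqrt2\bmod1$, and take $G=0$. Then $P_t=\delta_{x_t}$ and $\Delta(G)=1/12$. Both sides of (3) equal $1/3$, and both sides of (5) equal $1/6$.

Next let $x_t$ cycle through $e_1,\dots,e_d,-e_1,\dots,-e_d$ from a uniform starting point. Take $G(x,h)=\sum_i i\,|\langle x,e_i\rangle|$, so that the state records the axis and forgets the sign. Then $V=1$ and $W_1(P_t,P_t^G)=1$. For $y\perp\!\!\!\perp h_0$,
$$\mathbb E\|x_0-y\|^2\ge1+\sum_{i=1}^d\mathbb E\Big[\langle y,e_i\rangle^2-\frac2d|\langle y,e_i\rangle|\Big]\ge1-\frac1d .$$
Thus $\Delta(G)\le1/d$, and the constant in (4) cannot be smaller than $\sqrt d$.

Finally let $x_t=(-1)^t\xi$, where $\xi=\pm1$ with probability $p/2$ each and $\xi=0$ otherwise. Take $G(x,h)=|x|$. Here $V=p$, and the same computation gives $V(G)\ge p-p^2$. Hence $\sqrt{\Delta(G)}\le p$, while $(\mathbb E\,W_1^q)^{1/q}=p^{1/q}$. Let $p\to0$. ∎

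The class of conditional laws in Theorem 9(d) cannot be enlarged by even one measure.

**Observation 11.** If $\nu\in\mathcal P_2(\mathcal X)$ is not regular, there are a stationary Markov process and a solution such that $\{P_t=\nu\}$ has positive probability and $y_t$ is not a function of $x_{\le t}$ on this event.

*Proof.* Take an optimal coupling $(\xi,\xi')$ of $\nu$ and some $\nu'$ in which $\xi'$ is not a function of $\xi$. Then $\nu'\ne\nu$, so there is a Borel set $A$ with $\nu(A)<\nu'(A)$. Let $x_t$ be drawn from $\nu$ if $x_{t-1}\in A$, and from $\nu'$ otherwise. This chain has stationary law $p\nu+(1-p)\nu'$, where
$$p=P(x_t\in A)=\frac{\nu'(A)}{1+\nu'(A)-\nu(A)}\in(0,1).$$
The triangle inequality gives, for every $\mu$,
$$pW_2^2(\nu,\mu)+(1-p)W_2^2(\nu',\mu)\ge p(1-p)W_2^2(\nu,\nu').$$
Coupling $\xi$ and $\xi'$ with $p\xi+(1-p)\xi'$ achieves this bound and so defines a solution. The first of these two couplings is not induced by a map of $\xi$. ∎

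## 3 Duality with finitely many channels

The solver of [2] replaces the independence constraint by $k$ products of test functions. A triple $(G,\psi,\varphi)$ is *admissible* if, for $i=1,\dots,k$:

- $\psi_i(h_0)$ is integrable and centered;
- $\varphi_i$ is differentiable;
- $\psi_i(h_0)\varphi_i(y)$ is integrable whenever $y\in L^2$ is independent of $x_{<0}$.

Put
$$\ell(y)=\|x_0-y\|^2+\sum_{i=1}^k\psi_i(h_0)\varphi_i(y),\qquad V_k=\sup_{(G,\psi,\varphi)}\ \inf_y\mathbb E\,\ell(y).$$
The supremum is over all admissible triples. The infimum is over square-integrable $y$ for which the expectation is defined.

Fix a solution $(y_t)$ with law $\mu$. By Theorem 9(c), $x_0-y_0=D(x_{<0},y_0)$ for a Borel function $D$, the *displacement*. A real function of $(x_{<0},y_0)$ has *rank at most $k$* if it equals $\sum_{i=1}^ka_i(x_{<0})b_i(y_0)$ a.s. with integrable factors. For a unit vector $e$, let $\delta_k(e)$ be the $L^1$ distance from $\langle D,e\rangle$ to the functions of rank at most $k$.

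For scalar processes with atomless conditional laws, [2, Theorem 22, Corollary 23] deduces $V_k=V$ from an admissible, monotone representation of rank $k$. Its converse assumes that the supremum is attained. These side conditions are all unnecessary.

**Theorem 12 (Criterion for duality).** For every stationary, square-integrable process and every unit vector $e$,
$$V-V_k\ge\delta_k(e)^2.\tag{7}$$
If $\mathcal X=\mathbb R$, the following are equivalent:

(i) $V_k=V$;

(ii) $D$ has rank at most $k$;

(iii) $V_k=V$, and the supremum is attained by test functions $\varphi_i$ with Lipschitz derivatives.

*Proof.* Fix an admissible triple and $s>0$. The variables $y_0\pm se$ are independent of the past, and $\mathbb Ey_0=\mathbb Ex_0$ by Lemma 5. Hence $\ell_\pm=\ell(y_0\pm se)$ are integrable, with mean $V+s^2$. Their difference is
$$\ell_+-\ell_-=-4s\langle D,e\rangle+\sum_{i=1}^k\psi_i(h_0)\big(\varphi_i(y_0+se)-\varphi_i(y_0-se)\big).$$
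The sum has rank at most $k$; its factors are integrable by independence, once terms with $\psi_i(h_0)=0$ a.s. are discarded. Therefore $\mathbb E|\ell_+-\ell_-|\ge4s\,\delta_k(e)$. The inner player may choose the better sign after seeing the data, so
$$\inf_y\mathbb E\,\ell(y)\le\mathbb E\min(\ell_+,\ell_-)=V+s^2-\tfrac12\mathbb E|\ell_+-\ell_-|\le V+s^2-2s\,\delta_k(e).$$
Optimizing in $s$ proves (7).

*(i) implies (ii).* By (7), $D$ is an $L^1$ limit of functions of rank at most $k$. Associate with a kernel $D$ the operator $w\mapsto\mathbb E[w(x_{<0})D(x_{<0},\cdot)]$ from $L^\infty$ to $L^1(\mu)$. This association is linear, injective and does not increase norms. Operators of rank at most $k$ form a closed set, so the operator of $D$ has rank $r\le k$.

Take a basis $b_1,\dots,b_r$ of its range and bounded functions $\beta_i$ with $\int\beta_ib_j\,d\mu=\mathbf 1_{\{i=j\}}$. Put $a_i=\int D(\cdot,y)\beta_i(y)\,\mu(dy)$. Then $D$ and $\sum_ia_ib_i$ define the same operator, so they are equal.

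*(ii) implies (iii).* If $D=0$ there is nothing to prove. Otherwise write $D=a\cdot b$ with $a,b$ valued in $\mathbb R^r$ and $r\le k$ minimal. The components of $a$ are then linearly independent, and so are those of $b$. Since $\mathbb E[x_0\mid y_0]=y_0$, we get $\mathbb Ea=0$.

Let $A$ be the support of the law of $a$. The origin is interior to the convex hull of $A$. Otherwise some nonzero linear combination of the centered $a_i$ would be nonnegative, and hence zero.

For almost every past $z$, the map $y\mapsto y+a(z)\cdot b(y)$ is optimal, so it is nondecreasing on a set of full $\mu$-measure. Choose countably many such pasts whose values $a(z)$ are dense in $A$. We obtain one set $M$ of full $\mu$-measure on which
$$y\mapsto y+\alpha\cdot b(y)\tag{8}$$
is nondecreasing for all $\alpha$ in the convex hull of $A$. This hull contains a ball of some radius $c>0$ about the origin. Hence $b$ is $c^{-1}$-Lipschitz on $M$.

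Extend $b$ by continuity to $\overline M$, affinely across the bounded gaps, and by constants across the unbounded ones. The extension is Lipschitz, and (8) is now nondecreasing on $\mathbb R$.

Take the encoder of Theorem 2, so that $a_i=\psi_i(h_0)$ for Borel functions $\psi_i$. Put $\varphi_i(y)=2\int_0^yb_i$, and set any remaining channels to zero. These functions grow at most quadratically, so the triple is admissible. The derivative $\ell'(y)=2(y+a\cdot b(y)-x_0)$ is nondecreasing and vanishes at $y_0$. Thus $y_0$ minimizes $\ell$ pointwise, and the inner value is $\mathbb E\,\ell(y_0)=V$. By (7) this is the supremum.

Finally, (iii) contains (i). ∎

For example, the AR–GARCH process of [2] has a displacement of rank two whenever its centered conditional mean and centered volatility are linearly independent. The argument there shows that one channel cannot attain $V$. Theorem 12 shows that one channel cannot approach $V$ either.

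## 4 Conclusion, future work and connections to existing literature

The barycentric game produces iid innovations and an exact sampler for every stationary, square-integrable process. Regularity is needed only for uniqueness and for reading the innovation off the data. The value achieved by an encoder controls its forecasting error, which matters because Lipschitz encoders may never reach the equilibrium.

Our results are at the population level, and we do not prove consistency of the finite-sample solver. We also leave open the exact constant in (4) for $d\ge2$, and a converse to (7) for vector processes.

The qualitative statement that mass does not split on leaving a barycenter has several precedents. For finitely many measures it is implicit in the optimality conditions of Agueh and Carlier [1], and explicit in the discrete case in [4]. For Gaussians in Hilbert space see [14]. The flatness of the tangent cone at a barycenter [11] is a geometric counterpart, and [12, Lemma 2] states invertibility for laws that vanish on small sets. What Lemma 6 adds is a sharp estimate for near-minimizers with no assumption on the laws. Its ingredients, the distributional transform [16] and the covariance formula for Gini's mean difference, are classical. So is the averaging argument for uniqueness in Corollary 8.

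Maximizing the barycenter cost to discover factors is due to Yang and Tabak [19]. Zeng and Bura [21] relate sufficient representations to conditional transport from a fixed regular reference law. In Theorem 9 the reference law is the barycenter, which changes with the encoder and may be singular. Inequality (7) is in the spirit of the Fenchel–Young inequalities with remainder of [6].

Almost surely injective Lipschitz embeddings are available when the target dimension exceeds the dimension of the measure [5]. The law of an infinite past generally has infinite dimension, and Theorems 2 and 3 identify the continuity that remains possible in that case. The proof of Theorem 2 follows the Baire category method familiar from embedding theorems. Its particular difficulty is that the law of the state changes whenever the encoder is perturbed.

## Appendix A Deferred proofs

### A.1 Proof of Theorem 2

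We need a singular function with a prescribed modulus. Such functions are classical [9]; we prove the version used here.

**Lemma 13.** Let $\omega$ be a non-Lipschitz modulus and let $\eta>0$. There is a continuous $q:\mathbb R\to\mathbb R$ that takes dyadic rational values outside a Lebesgue null set, and such that $q-\mathrm{id}$ has modulus $\omega$ and is bounded by $\eta$.

*Proof.* Let $K_n=\inf_{0<r\le2^{-n}}\omega(r)/r$, so that $K_n\uparrow\infty$. Choose $n_0$ with $K_{n_0}\ge8$ and $2^{-n_0}\le\eta$. Set
$$L_{n_0}=1,\qquad L_{n+1}=\min(2L_n,K_{n+1}/8),\qquad r_n=2^{-n}/L_n .$$
Then $L_n\uparrow\infty$, $8L_n\le K_n$, and $r_n/4\le r_{n+1}\le r_n/2$.

The intervals of level $n_0$ are $[j2^{-n_0},(j+1)2^{-n_0}]$, $j\in\mathbb Z$. From each interval of level $n$ keep the two end subintervals of length $r_{n+1}$. Let $q$ be the distribution function, with $q(0)=0$, of the measure that gives mass $2^{-n}$ to each interval of level $n$. The limit set is Lebesgue null because $L_n\to\infty$, and $q$ is dyadic outside it. Since $q$ is monotone and fixes $2^{-n_0}\mathbb Z$, we have $|q-\mathrm{id}|\le2^{-n_0}$.

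An interval of length $r\in(r_{n+1},r_n]$ meets the interiors of at most two intervals of level $n$. The increment of $q$ on it is thus at most $2L_nr_n\le8L_nr\le\omega(r)$. The increment of the identity also lies in $[0,\omega(r)]$, so $q-\mathrm{id}$ changes by at most $\omega(r)$. For $r>2^{-n_0}$ it changes by at most $2\cdot2^{-n_0}\le\omega(r)$. ∎

*Proof of Theorem 2.* We may assume $\lambda\le1/25$. Let $\mathcal E$ be the set of bounded pairs $(f,g)$ satisfying (2). It is complete for the distance $\|f-\tilde f\|_\infty+\|g-\tilde g\|_\infty$. Iteration from the remote past gives each pair a bounded stationary state that is a Borel function of $x_{<t}$. The states of two pairs satisfy
$$\sup_t|h_t-\tilde h_t|\le\frac{\|f-\tilde f\|_\infty+\|g-\tilde g\|_\infty}{1-\lambda}.\tag{9}$$
Call a pair *strict* if it belongs to $\theta\mathcal E$ for some $\theta<1$.

*Part 1. Strict pairs for which $f(x_0)$ is a.s. dyadic are dense.*

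Scaling shows that strict pairs are dense, so let $(f,g)\in\theta\mathcal E$. The function
$$f_M(x)=\inf_v\{f(x+v)+M\|v\|\}$$
is $M$-Lipschitz, retains the modulus $\theta\omega$, and converges uniformly to $f$ as $M\to\infty$. Apply Lemma 13 with the modulus $\frac{1-\theta}2\omega(r/M)$. For $s\in(0,\eta)$, the function $q(f_M+s)$ has modulus $\frac{1+\theta}2\omega$ and is within $2\eta$ of $f_M$. By Fubini's theorem, for almost every $s$ the variable $f_M(x_0)+s$ a.s. avoids the exceptional null set of $q$. This proves the claim.

*Part 2. For each $\delta>0$, strict pairs with $P(h_0\in F)>1-\delta$ for some finite set $F$ are dense.*

Start from a pair given by Part 1. We will insert short flat pieces in $g$ that the state is likely to have visited.

Consider the finite compositions of the maps $h\mapsto c+g(h)$ with $c$ dyadic. Each is a contraction, so their fixed points form a countable set $C$. Let $O=\{h_t:t<0\}$. If $O$ is finite then some state repeats, and that state a.s. belongs to $C$. Hence there is a finite set $F_0\subset C$ such that
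$$P(O\text{ is infinite or meets }F_0)>1-\delta/2.$$

Fix a small $\gamma\in(0,1/12)$. Partition $\mathbb R$ into cells $[j\tau,(j+1)\tau)$, and put $w=\gamma\tau$. Only finitely many cells meet the bounded range of the state. Choose a uniform point in each of them, independently of one another and of the process. Let $F_1$ consist of these points and of $F_0$.

If $O$ meets $n$ cells, the conditional probability that $\operatorname{dist}(O,F_1)\ge w/2$ is at most $(1-\gamma/2)^n$. When $O$ is infinite, $n\to\infty$ as $\tau\to0$. By dominated convergence and Fubini's theorem, for every small $\tau$ we can fix a choice of $F_1$ with
$$P\big(\operatorname{dist}(O,F_1)<w/2\big)>1-\delta.\tag{10}$$
For small $\tau$, each cell contains at most two points of $F_1$.

The set $B=F_1+[-w,w]$ therefore occupies length at most $12w$ in each cell. Let $p$ be the continuous nondecreasing function that fixes the endpoints of the cells, has slope zero on $B$, and has constant slope on the rest of each cell. Then
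$$\operatorname{Lip}(p)\le(1-12\gamma)^{-1},\qquad |p-\mathrm{id}|\le12w,\qquad p(B)\text{ is finite}.$$

If $\gamma$ was chosen small enough, the pair $(f,g\circ p)$ is strict. It is within $12\lambda w$ of $(f,g)$, and this distance tends to zero with $\tau$. By (9), its state $\tilde h_t$ is within $12\lambda w/(1-\lambda)\le w/2$ of $h_t$. By (10), with probability greater than $1-\delta$ we have $\tilde h_s\in B$ for some $s<0$.

On that event $\tilde h_0$ is determined by $p(\tilde h_s)\in p(B)$ and the dyadic numbers $f(x_s),\dots,f(x_{-1})$. It therefore lies in a fixed countable set, and a large finite subset of this set serves as $F$.

*Part 3. A generic pair remembers the last step.*

Fix a 1-Lipschitz function $u:\mathcal X\to[0,1]$ and define
$$R_u(f,g)=\inf_\Phi\mathbb E\min\big\{1,\,|(u(x_{-1}),h_{-1})-\Phi(h_0)|\big\},$$
where $\Phi:\mathbb R\to\mathbb R^2$ ranges over Lipschitz maps. By (9), $R_u$ is an infimum of continuous functions on $\mathcal E$. Hence $\{R_u<3\delta\}$ is open. We show that it is dense.

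Take a pair and a finite set $F$ from Part 2, and let $w\in(0,\delta)$ be small. Now let $p$ equal $a$ on $[a-w,a+w]$ for each $a\in F$. Extend it continuously, affinely between consecutive intervals and with slope one on the two remaining half-lines. Then $|p-\mathrm{id}|\le w$, and $\operatorname{Lip}(p)\to1$ as $w\to0$.

Let $\chi$ be a bounded 1-Lipschitz function equal to the identity on $F$, and put
$$\tilde f=f+\varepsilon^2u,\qquad \tilde g=(g+\varepsilon\chi)\circ p.$$
The original pair is strict, and $\min(r,1)$ is bounded by a multiple of $\omega(r)$. So for small $w$, and then small $\varepsilon>0$, the new pair belongs to $\mathcal E$ and is within $w/2$ of the old one. By (9), $|\tilde h_t-h_t|\le w$.

The event $\{h_{-1},h_0\in F\}$ has probability greater than $1-2\delta$. On it $p(\tilde h_{-1})=h_{-1}$, and therefore
$$\tilde h_0=h_0+\varepsilon h_{-1}+\varepsilon^2u(x_{-1}).$$
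For small $\varepsilon$ the intervals $a+\varepsilon b+[0,\varepsilon^2]$, $(a,b)\in F^2$, are pairwise disjoint. Some Lipschitz map $\Phi$ thus sends $\tilde h_0$ to $(u(x_{-1}),h_{-1})$ on this event. It follows that $R_u(\tilde f,\tilde g)\le2\delta+w<3\delta$, which proves density.

To finish, let $(z_n)$ be dense in $\mathcal X$ and put $u_n(x)=\min(1,\|x-z_n\|)$. These functions generate the Borel $\sigma$-algebra. By Baire's theorem some pair in $\mathcal E$ has $R_{u_n}=0$ for every $n$. For this pair, $h_{-1}$ and all the $u_n(x_{-1})$ are limits in probability of functions of $h_0$. Hence $(x_{-1},h_{-1})$ is $\sigma(h_0)$-measurable. Stationarity and induction give $\sigma(x_{<0})\subseteq\sigma(h_0)$, and the reverse inclusion holds by construction. ∎

### A.2 Proof of Theorem 3

**Lemma 14.** Let $\Gamma:\mathbb R^n\to\mathbb R^m$ be locally Lipschitz. If a Borel map $\Theta$ satisfies $\Theta(\Gamma(v))=v$ for Lebesgue almost every $v$, then $m\ge n$.

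*Proof.* Suppose that $m<n$, and let $r\le m$ be the essential supremum of the rank of the derivative of $\Gamma$. After relabeling coordinates, $J=\det(\partial_j\Gamma_i)_{i,j\le r}$ is nonzero on a set of positive measure. If $r=0$ we take $J=1$.

For a locally Lipschitz function $\zeta$, define
$$L\zeta=\det\frac{\partial(\Gamma_1,\dots,\Gamma_r,\zeta)}{\partial(v_1,\dots,v_{r+1})}.$$
This is a first-order differential operator with locally bounded coefficients. By the choice of $r$, $L\Gamma_i=0$ a.e. for every $i$. Moreover $\int L\zeta\,dv=0$ whenever $\zeta$ has compact support. For smooth functions this is Stokes' theorem in the first $r+1$ variables, and the general case follows by mollification and dominated convergence.

Let $\zeta$ be smooth with compact support and let $\Phi:\mathbb R^m\to\mathbb R$ be smooth. The product and chain rules give
$$0=\int L\big(\zeta\,\Phi(\Gamma)\big)\,dv=\int\Phi(\Gamma)\,L\zeta\,dv.$$
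Thus the finite signed measure $\sigma=(L\zeta)\,dv$ satisfies $\Gamma_\#\sigma=0$. It follows that $\sigma=\Theta_\#\Gamma_\#\sigma=0$. Choosing $\zeta=v_{r+1}$ on an arbitrarily large ball gives $J=0$ a.e., a contradiction. ∎

*Proof of Theorem 3.* Write $a_j=2^{-j}/j$. The causal stationary solution exists because $\sum_ja_j=\log2<1$. Suppose that a locally Lipschitz encoder $G$ is optimal. By Theorem 9(b), the conditional mean $\sum_ja_jx_{t-j}$ is a Borel function of $h_t$. For $i\ge0$ set
$$M_i=\sum_{j\ge1}a_{i+j}x_{-j}.$$

The conditional mean at time $i$ equals $M_i+\sum_{j=1}^ia_jx_{i-j}$, and $h_i$ is a function of $(h_0,x_0,\dots,x_{i-1})$. Hence
$$M_i=\Psi_i(h_0,x_0,\dots,x_{i-1})\quad\text{a.s.}$$
for a Borel function $\Psi_i$. Given $x_{<0}$, the vector $(x_0,\dots,x_{i-1})$ has a positive density, while $M_i$ and $h_0$ are fixed. By Fubini's theorem we may replace this vector by a suitable constant in the last identity. So each $M_i$ is a Borel function of $h_0$.

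Take $n=m+1$ and condition on a typical value of $x_{<-n}$. The vector $v=(x_{-1},\dots,x_{-n})$ has a positive density on $\mathbb R^n$. Since $h_{-n}$ is fixed, $h_0=\Gamma(v)$ for a locally Lipschitz map $\Gamma:\mathbb R^n\to\mathbb R^m$. Furthermore, for a constant vector $c$,
$$(M_0,\dots,M_{n-1})=Av+c,\qquad A_{ij}=\frac{2^{-i}2^{-j}}{i+j}\quad(0\le i<n,\ 1\le j\le n).$$

The matrix $A$ is the Hilbert matrix multiplied on both sides by invertible diagonal matrices, so it is invertible. Therefore $v$ is a Borel function of $\Gamma(v)$ for Lebesgue almost every $v$. This contradicts Lemma 14. ∎

## References

[1] M. Agueh and G. Carlier. Barycenters in the Wasserstein space. *SIAM J. Math. Anal.* 43 (2011).

[2] J. I. Almarza. *Recurrent Barycenter Encoder: Prediction, Simulation and Applications to Time Series Analysis.* PhD thesis, New York University, 2026. arXiv:2610.15027.

[3] L. Ambrosio, N. Gigli and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures.* Birkhäuser, 2005.

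[4] E. Anderes, S. Borgwardt and J. Miller. Discrete Wasserstein barycenters: optimal transport for discrete data. *Math. Methods Oper. Res.* 84 (2016).

[5] K. Barański, Y. Gutman and A. Śpiewak. A probabilistic Takens theorem. *Nonlinearity* 33 (2020).

[6] G. Carlier. Fenchel–Young inequality with a remainder and applications to convex duality and optimal transport. *SIAM J. Optim.* 33 (2023).

[7] F. Delbaen and C. Majumdar. Approximation with independent variables. arXiv:2206.02463.

[8] N. Gigli. On the inverse implication of Brenier–McCann theorems and the structure of $(\mathcal P_2(M),W_2)$. *Methods Appl. Anal.* 18 (2011).

[9] P. Hartman and R. Kershner. The structure of monotone functions. *Amer. J. Math.* 59 (1937).

[10] N. Juillet. On displacement interpolation of measures involved in Brenier's theorem. *Proc. Amer. Math. Soc.* 139 (2011).

[11] T. Le Gouic. A note on flatness of non separable tangent cone. arXiv:1906.11536.

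[12] A. D. Lipnick, E. G. Tabak, G. Trigila, Y. Wang, X. Ye and W. Zhao. The Monge optimal transport barycenter problem. arXiv:2507.03669.

[13] J. Ma. Absolute continuity of Wasserstein barycenters on manifolds with a lower Ricci curvature bound. *Calc. Var. Partial Differential Equations* 65 (2026).

[14] V. Masarotto, V. M. Panaretos and Y. Zemel. Transportation-based functional ANOVA and PCA for covariance operators. *Electron. J. Stat.* 18 (2024).

[15] M. Rosenblatt. Remarks on a multivariate transformation. *Ann. Math. Statist.* 23 (1952).

[16] L. Rüschendorf. On the distributional transform, Sklar's theorem, and the empirical copula process. *J. Statist. Plann. Inference* 139 (2009).

[17] F. Tornabene, M. Veneroni and G. Savaré. Generalized Wasserstein barycenters. arXiv:2411.06838.

[18] C. Villani. *Optimal Transport: Old and New.* Springer, 2009.

[19] H. Yang and E. G. Tabak. Conditional density estimation, latent variable discovery, and optimal transport. *Comm. Pure Appl. Math.* 75 (2022).

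[20] Y. Zemel. Non-injectivity of Bures–Wasserstein barycentres in infinite dimensions. arXiv:2311.09385.

[21] K. A. Zeng and E. Bura. Learning sufficient low-dimensional structures through conditional optimal transport. arXiv:2607.18861.
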